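\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ptail}{P_{\mathrm{tail}}}
\newcommand{\Seff}{\Sigma_{\mathrm{eff}}}
\newcommand{\Sin}{\Sigma_{\mathrm{in}}}
\newcommand{\Sout}{\Sigma_{\mathrm{out}}}
\newcommand{\GUE}{\mathrm{GUE}}

\title{A Short Analysis of Private 2nd-Moment Approximation\\ for Subsamplable Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We revisit the theorem of \citet{MS25} that the second moment matrix of an $(m,\alpha,\beta)$-subsamplable input can be approximated under zero-Concentrated Differential Privacy (zCDP) to within $1\pm\gamma$, up to the contribution of a few tail points. We derive it from three independent lemmas of a few lines each. The proof applies to their algorithm, after a necessary correction to the noise of its last round, and gives the same sample complexity. It also shows that, with one threshold halved, their requirement $\beta=O(\alpha/\log R)$ can be relaxed to $\beta\le 1/11$, where $R$ is the radius of the data. This answers a question they left open.
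\end{abstract}

\section{Introduction}
\label{sec:intro}

Regression, PCA and many other procedures access a dataset through its second moment matrix $\Sigma$. When the data are sensitive, one would like to release a differentially private approximation of $\Sigma$ with small \emph{relative} error in every direction. Adding Gaussian noise once does this poorly: the noise scales with the squared radius $R^2$ of the data and drowns the small eigenvalues.

The usual remedy is to precondition. One repeatedly contracts the directions that appear large and shrinks the points into a smaller ball, so that the next measurement needs less noise. For Gaussian data, tail bounds show that shrinking is harmless. \citet{MS25} extended the method to worst-case data under the following assumption.

\paragraph{Subsamplability Assumption.} The assumption says that a small random sample is likely to represent the whole input.

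\begin{definition}[\citealp{MS25}]
\label{def:sub}
Let $X=(x_1,\dots,x_n)$ be points in $\R^d$ and let $\Sigma=\frac1n\sum_i x_ix_i^\top$. We say $X$ is \emph{$(m,\alpha,\beta)$-subsamplable} if, for every integer $k\ge m$, independent uniform draws $\hat x_1,\dots,\hat x_k$ from $X$ satisfy
\begin{equation}
\label{eq:sub}
\Pr\Big[(1-\alpha)\Sigma\preceq\frac1k\sum_{j=1}^k\hat x_j\hat x_j^\top\preceq(1+\alpha)\Sigma\Big]\ge1-\beta .
\end{equation}
\end{definition}

\paragraph{Contributions.}
We give a simpler proof of the main theorem of \citet{MS25}, restated here as Theorem~\ref{thm:main}. The original proof uses a two-sided eigenvalue lemma with a case analysis, a dyadic decomposition of the tail, and a comparison between the eigenspaces of the noisy and noiseless matrices. It combines these three in an induction on the least eigenvalue, and ends with a further induction back through the recursion. We replace this chain by three observations, none of which relies on another.
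\begin{enumerate}
\item An accurate subsample contains no tail point. Taking one expectation shows that the other points carry a constant fraction of $\Sigma$ (Lemma~\ref{lem:sample}).
\item The least eigenvalue should be tracked for the \emph{unshrunk} data. It then stays above $1$ by a single matrix inequality, whichever points are shrunk (Lemma~\ref{lem:floor}).
\item A set of points that has no outliers \emph{relative to itself} is never shrunk (Lemma~\ref{lem:shrink}).
\end{enumerate}
We never bound the largest eigenvalue and never compare two eigenspaces. Moreover, the first observation does not involve $R$. It therefore allows a constant $\beta$, which \citet[Section~1]{MS25} pose as an open problem.

These observations suffice when the algorithm's eigenvalue threshold is $\frac1{20m}$, and this covers every input of the original theorem. The original threshold $\frac1{10m}$ is covered as well, under the original bound on $\beta$, at the cost of one extra integral (Claim~\ref{clm:constant}).

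\paragraph{Organization.}
Section~\ref{sec:prelim} states the two standard facts that we use. Section~\ref{sec:alg} gives the algorithm and the theorem, and Section~\ref{sec:analysis} gives the proof. Section~\ref{sec:app} draws a consequence for inputs with outliers. Appendix~\ref{app} treats the original threshold and explains the correction to the last round.

\paragraph{Related Work.}
\citet{DTTZ14} analyzed the Gaussian mechanism for second moment matrices, and \citet{KLSU19} introduced recursive private preconditioning for Gaussian data. \citet{BDKU20} gave a variant without eigenvalue thresholding, which maintains a bound on the covariance in the Loewner order. Like them, we reserve a constant share of the privacy budget for the last round.

The closest work is \citet{MS25}. The algorithm, the tail set and the bound on its size are theirs, and so is the remark that one tail point spoils a subsample. Our addition to that remark is to average over the unspoiled subsamples. We know of no other proof of their theorem.

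Sets with no outliers relative to their own second moment were studied by \citet{DV04}, and are the ``good subsets'' of \citet{BHS23}. The latter show that greedy outlier removal retains every good subset. Lemma~\ref{lem:shrink} carries this monotonicity idea over to noisy preconditioning. Reweighting points to cap their leverage, which we do in Claim~\ref{clm:constant}, appears in \citet{CLMMPS15}.

\section{Preliminaries}
\label{sec:prelim}

\paragraph{Notations.}
We write $\|\cdot\|$ for the Euclidean and spectral norms, $\preceq$ for the Loewner order, and $\log$ for $\log_2$. For weights $w\in[0,1]^n$ let $\Sigma(w)=\frac1n\sum_i w_ix_ix_i^\top$. If $\theta\le w$ entrywise, then $\Sigma(\theta)\preceq\Sigma(w)\preceq\Sigma$. As in \citet{MS25}, $\GUE(\sigma^2)$ is the law of a real symmetric $d\times d$ matrix with independent $\mathcal N(0,\sigma^2)$ entries on and above the diagonal.

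\begin{fact}[{\citealp[Corollary 4.4.8]{Ver18}}]
\label{fact:noise}
There is an absolute constant $C_0$ such that $N\sim\GUE(\sigma^2)$ satisfies $\Pr[\|N\|>C_0\sigma(\sqrt d+s)]\le4e^{-s^2}$ for all $s>0$. In particular, for $\delta\le\frac12$ we have $\|N\|=O(\sigma\sqrt d\log(1/\delta))$ with probability at least $1-\delta$.
\end{fact}

\begin{definition}[\citealp{BS16}]
An algorithm is \emph{$\rho$-zCDP} if, for every $a>1$, its output distributions on any two inputs that differ in one point have R\'enyi divergence of order $a$ at most $\rho a$.
\end{definition}

\begin{fact}[\citealp{BS16}]
\label{fact:zcdp}
Adding independent $\mathcal N(0,\sigma^2)$ noise to each coordinate of a function of $L_2$-sensitivity $\Delta$ is $\frac{\Delta^2}{2\sigma^2}$-zCDP. The zCDP parameters add under adaptive composition and are preserved by post-processing.
\end{fact}

\section{Technical Analysis}

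\subsection{Main Algorithm and Theorem}
\label{sec:alg}

Algorithm~\ref{alg} is the algorithm of \citet{MS25} with its recursion unrolled and its threshold $\psi$ left as a parameter.\footnote{We fix two misprints: the points have norm at most $R$ rather than $R^2$, and a round shrinks the squared radius from $R^2$ to $\frac37R^2$ rather than $\frac37R$. We also round the number of rounds up to an integer.} We make one correction: the last noise level $\sigma_T$ has no factor $\sqrt T$. With that factor the stated sample complexity is false (Claim~\ref{clm:noise}). Throughout we assume $R^2>640(1-\alpha)m$. This says that $T>0$, which the original statement also needs, since it involves $\sqrt T$ and $\log T$.

\begin{algorithm}[ht]
\caption{DP Second Moment Estimation}
\label{alg}
\textbf{Input:} points $x_1,\dots,x_n\in\R^d$ of norm at most $R$, parameters $m,\alpha,\rho$, threshold $\psi\ge\frac1{20m}$.
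\begin{algorithmic}[1]
\STATE Set $\kappa_t\gets(\frac37)^t\frac{R^2}{1-\alpha}$ for $t\ge0$, and $T\gets\lceil\log_{7/3}\frac{\kappa_0}{640m}\rceil$.
\STATE Set $\sigma_t\gets\frac{4\kappa_t\sqrt T}{n\sqrt{2\rho}}$ for $t<T$, and $\sigma_T\gets\frac{4\kappa_T}{n\sqrt{2\rho}}$. Draw independent $N_t\sim\GUE(\sigma_t^2)$.
\STATE Set $A_0\gets(1-\alpha)^{-1/2}I$, and $y_{0,i}\gets A_0x_i$ for all $i$.
\FOR{$t=0,\dots,T-1$}
\STATE $Z_t\gets\frac1n\sum_iy_{t,i}y_{t,i}^\top+N_t$
\STATE $P_t\gets$ the orthogonal projection onto the eigenvectors of $Z_t$ with eigenvalue $\ge\psi\kappa_t$
\STATE $B_t\gets\sqrt{8/7}\,(I-\frac12P_t)$ and $A_{t+1}\gets B_tA_t$
\STATE $y_{t+1,i}\gets B_ty_{t,i}$, scaled down to norm $\sqrt{\kappa_{t+1}}$ if it is longer, for all $i$
\ENDFOR
\STATE $Z_T\gets\frac1n\sum_iy_{T,i}y_{T,i}^\top+N_T$
\STATE \textbf{return} $\tilde\Sigma=A_T^{-1}Z_TA_T^{-\top}$
\end{algorithmic}
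\end{algorithm}

\begin{definition}[\citealp{MS25}]
The \emph{tail} $\Ptail$ consists of the points $x_i$ with $\langle x_i,u\rangle^2>(1+\alpha)m\,u^\top\Sigma u$ for some $u\in\R^d$. Equivalently, $x_i\notin\Ptail$ if and only if $x_ix_i^\top\preceq(1+\alpha)m\Sigma$. We write $\Seff=\frac1n\sum_{x_i\notin\Ptail}x_ix_i^\top$.
\end{definition}

\begin{theorem}
\label{thm:main}
Let $\xi\in(0,1)$, $\rho,\gamma>0$ and $0<\alpha\le\frac12$. Algorithm~\ref{alg} is $\rho$-zCDP on inputs whose points have norm at most $R$. Suppose that such an input is $(m,\alpha,\beta)$-subsamplable with $\Sigma\succeq I$, and that either
\[
\text{(a)}\quad\psi=\frac1{20m},\ \ \beta\le\frac1{11},
\qquad\text{or}\qquad
\text{(b)}\quad\psi=\frac1{10m},\ \ \beta\le\frac{\alpha}{4(1+\alpha)\log\frac{R^2}{(1+\alpha)m}} .
\]
Suppose also that, for a sufficiently large absolute constant $C$,
\begin{equation}
\label{eq:n}
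n\ge Cm\sqrt{\frac d\rho}\left(\sqrt T\log(T/\xi)+\frac{\log(1/\xi)}{\gamma}\right).
\end{equation}
Then (1) $|\Ptail|\le\frac{\beta+\beta^2}{m}\,n$, and (2) with probability at least $1-2\xi$,
\[
(1-\gamma)\Seff\preceq\tilde\Sigma\preceq(1+\gamma)\Sigma .
\]
In case (a) it is enough that \eqref{eq:sub} holds for $k=m$.
\end{theorem}

Case (b) is the setting of \citet{MS25}, where the logarithm counts dyadic scales. Since $\frac{R^2}{(1+\alpha)m}>\frac{640}3$, that logarithm exceeds $7.7$, and so (b) forces $\beta<0.011$. Thus every input allowed in (b) is also allowed in (a).

\subsection{Algorithm's Analysis}
\label{sec:analysis}

We start with what subsamplability says about the tail.

\begin{lemma}
\label{lem:sample}
If \eqref{eq:sub} holds for $k=m$ and $\beta\le\frac12$, then $|\Ptail|\le\frac{\beta+\beta^2}m\,n$ and $\Seff\succeq(1-\alpha)(1-\beta)\Sigma$.
\end{lemma}

\begin{proof}
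Let $F$ be the event in \eqref{eq:sub}. On $F$ no tail point is drawn, because each $\hat x_j\hat x_j^\top$ is dominated by the sum of all $m$ terms, and hence by $(1+\alpha)m\Sigma$. With $p=|\Ptail|/n$ this gives $e^{-\beta-\beta^2}\le1-\beta\le(1-p)^m\le e^{-pm}$, which is the first claim. It also gives, for every outcome of the draws,
\[
\frac1m\sum_{j:\ \hat x_j\notin\Ptail}\hat x_j\hat x_j^\top\ \succeq\ \mathbf 1_F\cdot(1-\alpha)\Sigma .
\]
The left side has expectation $\Seff$, and $\Pr[F]\ge1-\beta$.
\end{proof}

We turn to the algorithm. Shrinking only multiplies a point by a scalar, so $y_{t,i}=\sqrt{w_{t,i}}\,A_tx_i$, where
\begin{equation}
\label{eq:w}
w_{0,i}=1,\qquad w_{t+1,i}=\min\big\{w_{t,i},\ \kappa_{t+1}/\|A_{t+1}x_i\|^2\big\}
\end{equation}
and division by zero gives $\infty$. Hence $Z_t=\Sigma_t+N_t$ with $\Sigma_t=A_t\Sigma(w_t)A_t^\top$. Also, $\|y_{t,i}\|^2\le\kappa_t$ always. The next two lemmas are deterministic statements about runs in which the noise is small. Set $c=10^{-3}$ and define the event
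\[
\mathcal E:\qquad\|N_t\|\le c\,\psi\kappa_t\quad\text{for all }t<T .
\]

\begin{lemma}
\label{lem:floor}
If $\Sigma\succeq I$ and $\mathcal E$ holds, then $S_t:=A_t\Sigma A_t^\top\succeq I$ for all $t\le T$.
\end{lemma}

\begin{proof}
This is clear for $t=0$. Assume it for some $t<T$, and let $\tau=\psi\kappa_t$. Since $\kappa_t>640m$, we have $\tau>32$. The matrix $Z_t+c\tau I$ is positive semidefinite, commutes with $P_t$, and is at least $\tau$ on the range of $P_t$. Therefore
\[
\tau P_t\preceq Z_t+c\tau I\preceq\Sigma_t+2c\tau I\preceq(1+2c\tau)S_t .
\]
It follows that
\[
B_t^{-2}=\tfrac78(I+3P_t)\preceq\tfrac78\big(1+\tfrac3{32}+6c\big)S_t\preceq S_t .
\]
Multiplying by $B_t$ on both sides gives $I\preceq B_tS_tB_t=S_{t+1}$.
\end{proof}

Call $\theta\in[0,1]^n$ \emph{$K$-balanced} if $\theta_ix_ix_i^\top\preceq K\Sigma(\theta)$ for all $i$. The main example is the indicator vector of the points outside the tail.

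\begin{lemma}
\label{lem:shrink}
If $\theta$ is $K$-balanced, $(1+c)K\psi\le\frac16$ and $\mathcal E$ holds, then $w_t\ge\theta$ for all $t\le T$.
\end{lemma}

\begin{proof}
This is clear for $t=0$. Assume it for some $t<T$, fix $i$, and let $y=\sqrt{\theta_i}A_tx_i$. From $\theta\le w_t$ we get
\[
\|y\|^2\le\kappa_t\qquad\text{and}\qquad yy^\top\preceq KA_t\Sigma(\theta)A_t^\top\preceq K\Sigma_t=K(Z_t-N_t).
\]
Let $Q=I-P_t$, so that $QZ_tQ\preceq\psi\kappa_tI$. Then $Qyy^\top Q\preceq(1+c)K\psi\kappa_tI$, and hence $\|Qy\|^2\le\kappa_t/6$. Since $B_t^2=\frac27I+\frac67Q$,
\[
\theta_i\|A_{t+1}x_i\|^2=\|B_ty\|^2=\tfrac27\|y\|^2+\tfrac67\|Qy\|^2\le\tfrac37\kappa_t=\kappa_{t+1}.
\]
By \eqref{eq:w}, $w_{t+1,i}\ge\theta_i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{Privacy:} Given $Z_0,\dots,Z_{t-1}$, the point $y_{t,i}$ depends only on $x_i$ and has squared norm at most $\kappa_t$. So the upper triangle of $\Sigma_t$ has $L_2$-sensitivity at most $2\kappa_t/n$. By Fact~\ref{fact:zcdp}, releasing $Z_t$ costs $\rho/(4T)$ for $t<T$ and $\rho/4$ for $t=T$. The total is less than $\rho$, and $\tilde\Sigma$ is a function of these releases.

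\textbf{Utility:} Lemma~\ref{lem:sample} gives part (1). As $\alpha\le\frac12$ and $\beta\le\frac1{11}$, it also gives $\Sigma\preceq2.2\,\Seff$. For part (2) we may assume $\xi\le\frac12$. Apply Fact~\ref{fact:noise} with $\delta=\xi/T$ for each $t<T$, and with $\delta=\xi$ for $t=T$. By \eqref{eq:n} and $\kappa_T\le640m$, with probability at least $1-2\xi$ both $\mathcal E$ and $\|N_T\|\le\gamma/3$ hold. Fix such a run and write
\[
\tilde\Sigma=\Sigma(w_T)+E,\qquad E=A_T^{-1}N_TA_T^{-\top}.
\]

In case (a), let $\theta$ be the indicator vector of the points outside $\Ptail$. These points satisfy $x_ix_i^\top\preceq1.5m\Sigma\preceq3.3m\Seff$, so $\theta$ is $3.3m$-balanced. In case (b), let $\theta$ be the $1.664m$-balanced vector of Claim~\ref{clm:constant}, which also equals $1$ outside $\Ptail$. Either way Lemma~\ref{lem:shrink} gives $w_T\ge\theta$, and so
\[
\Seff\preceq\Sigma(w_T)\preceq\Sigma .
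\]
By Lemma~\ref{lem:floor}, $\pm N_T\preceq\frac\gamma3I\preceq\frac\gamma3A_T\Sigma A_T^\top$. Thus $\pm E\preceq\frac\gamma3\Sigma$, and so
\[
-\gamma\Seff\preceq E\preceq\gamma\Sigma .
\]
Adding the last two displays proves (2).
\end{proof}

\section{Applications: Coping with Outliers}
\label{sec:app}

The application in \citet[Section 4.2]{MS25} tolerates an $O(\beta/m)$ fraction of outliers, where $\beta=O(1/\log R)$. Allowing a constant $\beta$ removes the dependence of this fraction on $R$.

\begin{corollary}
Let $X$ consist of inliers and an $\eta$-fraction of outliers, with second moment matrices $\Sin$ and $\Sout$ respectively. Suppose that the inliers are $(m,\frac14,\frac1{22})$-subsamplable, $\eta\le\frac1{22m}$ and $\eta\Sout\preceq\frac12\Sin$. If all points have norm at most $R$, $\Sigma\succeq I$ and \eqref{eq:n} holds, then the conclusions of Theorem~\ref{thm:main}(a) hold with $\alpha=\frac12$ and $\beta=\frac1{11}$.
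\end{corollary}

\begin{proof}
From $\Sigma=(1-\eta)\Sin+\eta\Sout$ we get $\frac{21}{22}\Sin\preceq\Sigma\preceq\frac32\Sin$. With probability at least $1-\frac1{22}-\frac1{22}$, a sample of $m$ points contains only inliers and has its second moment matrix between $\frac34\Sin$ and $\frac54\Sin$. That matrix then lies between $\frac12\Sigma$ and $\frac32\Sigma$, which is \eqref{eq:sub} for $k=m$.
\end{proof}

\appendix

\section{Missing Proofs}
\label{app}

The first claim is needed only to keep the original threshold $\psi=\frac1{10m}$. Its proof is a sharper, integral form of the dyadic sum of \citet{MS25}.

\begin{claim}
\label{clm:constant}
In case (b) of Theorem~\ref{thm:main} there is a $1.664m$-balanced vector $\theta$ that equals $1$ outside $\Ptail$.
\end{claim}

\begin{proof}
Let $r=\frac{R^2}{(1+\alpha)m}$, and recall that $\log r>7.7$ and $\beta<0.011$. Let $s_i=x_i^\top\Sigma^{-1}x_i/(1+\alpha)$, which is the least $s$ with $x_ix_i^\top\preceq(1+\alpha)s\Sigma$. Then $s_i\le mr$, and $x_i\in\Ptail$ exactly when $s_i>m$. Put $\theta_i=\min\{1,m/s_i\}$.

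For $s\ge m$, Lemma~\ref{lem:sample} with $\lfloor s\rfloor$ in place of $m$ shows that at most a $(\beta+\beta^2)/\lfloor s\rfloor$ fraction of the $s_i$ exceed $s$. Since $(1-\theta_i)s_i=(s_i-m)_+$, we have $\Sigma-\Sigma(\theta)\preceq\delta\Sigma$, where
\[
\delta=\frac{1+\alpha}n\sum_i(s_i-m)_+
\le(1+\alpha)(\beta+\beta^2)\int_m^{mr}\frac{ds}{\lfloor s\rfloor}
\le\frac{1.011}{8\log r}\,(\ln r+0.578)<0.098 .
\]
Here we used $(1+\alpha)\beta\le\frac1{8\log r}$, and that $\int_1^\infty\big(\frac1{\lfloor s\rfloor}-\frac1s\big)\,ds$ is Euler's constant $0.577\ldots$. Therefore
\[
\theta_ix_ix_i^\top\preceq1.5m\Sigma\preceq\frac{1.5m}{0.902}\,\Sigma(\theta)\preceq1.664m\,\Sigma(\theta).\qedhere
\]
\end{proof}

The second claim is not used in the proof of Theorem~\ref{thm:main}. It shows why the last round had to be corrected.

\begin{claim}
\label{clm:noise}
Suppose $\sigma_T$ is multiplied by $\sqrt T$, as in the pseudocode of \citet{MS25}. Then Theorem~\ref{thm:main} holds with $\sqrt T\log(1/\xi)/\gamma$ in place of $\log(1/\xi)/\gamma$ in \eqref{eq:n}. With \eqref{eq:n} unchanged, part (2) fails for every choice of $C$.
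\end{claim}

\begin{proof}
For the first assertion, extra noise preserves privacy, and the utility proof uses $\sigma_T$ only to obtain $\|N_T\|\le\gamma/3$.

For the second, we may assume that $C$ is large. Take $d=m=\rho=1$, $\alpha=\frac12$, $\xi=0.1$ and all $x_i=1$. This input is subsamplable for every $\beta>0$, and $\Seff=\Sigma=1$. Let $R\to\infty$ and $\gamma=1/T$, and choose $n=\Theta(T)$ satisfying \eqref{eq:n}. Then $\Pr[\mathcal E]\ge0.9$. The all-ones vector is $1$-balanced, so on $\mathcal E$ Lemma~\ref{lem:shrink} gives $w_{T,i}=1$ for all $i$, and hence $A_T^2\le\kappa_T$. Given any $N_0,\dots,N_{T-1}$ satisfying $\mathcal E$, the error $\tilde\Sigma-1=N_T/A_T^2$ is therefore Gaussian with standard deviation at least $\frac{4\sqrt T}{n\sqrt2}=\Omega(\gamma\sqrt T)$. Thus $\Pr[|\tilde\Sigma-1|\le\gamma]\le0.1+O(T^{-1/2})$, which is less than $1-2\xi$ for large $T$.
\end{proof}

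\end{document}
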